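# A Short Convergence Proof for Stochastic Recursive Gradient Support Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic recursive gradient support pursuit (SRGSP) minimizes a smooth loss under a sparsity constraint by solving small sub-problems inexactly. Shang et al. showed that it converges linearly, up to a statistical error, when the loss has a stable restricted Hessian and the sub-solver is accurate enough. Analyses of such methods normally chain a support identification lemma with a separate estimation lemma. In this paper, we replace both by one identity, which comes from a single linearization of the gradient on at most $4s$ coordinates. The rest of the proof is the triangle inequality and the definition of thresholding. We recover the full theorem, with a contraction factor that is no larger and an error constant that is smaller.

**Keywords:** sparse optimization; gradient support pursuit; hard thresholding; linear convergence

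## 1. Introduction

Sparse models are widely used in signal processing and machine learning. Fitting one leads to the problem

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^n f_i(x),\quad\text{s.t. }\|x\|_0\le s. \tag{1}$$

Support pursuit methods approach it by enlarging the current support, minimizing over the enlarged support, and keeping the $s$ largest entries of the result.

### 1.1. Support Pursuit Methods

Needell and Tropp [2] introduced CoSaMP for least squares and analyzed it through a sequence of lemmas that follow its steps. Foucart [3] gave a sharper analysis, which Song et al. [4] refined. Davenport et al. [5] extended the method to redundant dictionaries. For general losses, Bahmani et al. [6] proposed gradient support pursuit (GraSP), and Nguyen et al. [7] studied a stochastic version under uniform curvature bounds. Later, Shang et al. [1,8] allowed the sub-problem to be solved to a fixed relative accuracy. Their convergence result is Theorem 2 of [1].

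The analyses in [2–7] share a two-stage plan. An identification lemma bounds the part of the target that the enlarged support misses. An estimation lemma then converts this into a bound for the restricted minimizer. It is natural to ask whether one argument can do both jobs, and we show that it can.

### 1.2. Our Contributions

(1) We prove Theorem 2 of [1] from one elementary lemma and one identity, Equation (A2). The proof needs no exchange of index sets, no inverse or off-diagonal block of a Hessian, no quadratic inequality, and no comparison of objective values.

(2) The same proof replaces $\mu_{4s}^2-1$ by $2(\mu_{4s}-1)$ in the rate, and $2\mu_{4s}+4$ by $4\sqrt2$ in the error term.

(3) As a complement, we verify the accuracy condition in expectation for the sub-solver run on the enlarged support, and we show that this condition cannot be omitted. The main proof uses neither fact.

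Section 2 fixes notation and credits earlier ideas, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The whole proof of the main theorem is in Appendix A.

## 2. Related Work

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm. The vector $w|_{\mathcal K}$ agrees with $w$ on the index set $\mathcal K$ and is zero elsewhere, and $\mathbb R^{\mathcal K}$ is the space of vectors supported in $\mathcal K$. The set $\operatorname{supp}(w,k)$ indexes the $k$ entries of $w$ of largest magnitude, with ties broken by any rule. Hard thresholding is $\mathcal H_k(w)=w|_{\operatorname{supp}(w,k)}$.

For any $v$, the vector $w-v$ agrees with $w$ outside $\operatorname{supp}(v)$. Among all ways to delete $k$ entries of $w$, deleting the largest leaves the smallest norm. Hence

$$\|w|_{\mathcal K^c}\|\le\|w-v\|\quad\text{if }\mathcal K\supseteq\operatorname{supp}(w,k)\text{ and }v\text{ is }k\text{-sparse}. \tag{2}$$

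### 2.2. Earlier Proof Techniques

The proof in [1] is in supplementary material that was not available to us, so our comparisons are with [2–7]. The closest analysis under the same curvature hypothesis is [6]. It bounds diagonal and off-diagonal blocks of averaged Hessians, compares the gradient on two set differences, and inverts a Hessian block.

The least squares proofs are lighter, but they still use a different device for each stage. In [3,4], the devices are an exchange of index sets and a quadratic inequality. In [5], they are best approximation and a comparison of residuals, which relies on curvature bounds that are the same at every point. The hypothesis of [1] controls the ratio of curvatures only point by point.

Our proof borrows the following ideas:

- Averaging the Hessian along a segment is from [6].
- Treating support selection as best approximation is from [5].
- The factor 2 for the final thresholding is from [2].
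- Using stationarity to bound the error on the chosen support is from Foucart [3,9], and from Yuan et al. [10] for general losses.

What we add is to restrict the whole iteration to one small coordinate subspace and to scale each averaged Hessian by its own smallest eigenvalue. The linearizations at different points then have the same leading coefficient and fit together in one identity.

## 3. The Stochastic Recursive Gradient Support Pursuit Method

We recall the method of [1], whose inner loop is the recursive gradient scheme of [11].

> **Algorithm 1: SRGSP**
>
> **Input:** an $s$-sparse vector $\hat x^0$, a step size $\eta$, and an inner loop length $J$.
>
> For $t=1,2,\dots$:
>
> 1. Set $g^0=\nabla\mathcal F(\hat x^{t-1})$ and $\mathcal T=\operatorname{supp}(g^0,2s)\cup\operatorname{supp}(\hat x^{t-1})$.
> 2. Set $z^0=\hat x^{t-1}$ and $z^1=z^0-\eta g^0$. For $j=1,\dots,J$, draw $i_j$ independently and uniformly from $\{1,\dots,n\}$, and set
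> $$g^j=g^{j-1}+\nabla f_{i_j}(z^j)-\nabla f_{i_j}(z^{j-1}),\qquad z^{j+1}=z^j-\eta g^j.$$
> 3. Set $b=z^{J+1}|_{\mathcal T}$ and $\hat x^t=\mathcal H_s(b)$.

Sparsity of $\hat x^0$ is implicit in [1], where $|\mathcal T|\le3s$ at every iteration. Step 2 is meant to approximate

$$\hat b=\arg\min_{u\in\mathbb R^{\mathcal T}}\mathcal F(u). \tag{3}$$

The standing requirement on the sub-solver, Equation (8) of [1], is

$$\|b-\hat b\|\le c_1\|\hat x^{t-1}-\hat b\|. \tag{4}$$

This condition defines the constant $c_1\ge0$ in the convergence theorem. If it holds with $z^{J+1}$ in place of $b$, then it also holds for $b$, because $\hat b\in\mathbb R^{\mathcal T}$.

## 4. Convergence Analysis

Throughout this section, $\mathcal F$ is twice continuously differentiable with Hessian $H_{\mathcal F}$.

### 4.1. Convergence Property of the Sub-solver

We first record that Condition (4) can be met in expectation. The argument adapts the variance calculation of [11].

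**Theorem 1.** *Suppose that each $\nabla f_i$ is $L$-Lipschitz and that $\mathcal F$ is $\epsilon$-strongly convex on $\mathbb R^{\mathcal T}$. Run Step 2 with every gradient, including $g^0$, restricted to $\mathcal T$, and with $0<\eta\le\epsilon/L^2$. Then, conditionally on the past,*

$$\mathbb E\|b-\hat b\|\le\frac L\epsilon\Big[(1-\eta\epsilon)^{(J+1)/2}+L\sqrt{\eta/\epsilon}\Big]\|\hat x^{t-1}-\hat b\|.$$

The proof is in Appendix B. Any $c_1>0$ is reached by taking $\eta$ small and then $J$ large.

### 4.2. Convergence Property of SRGSP

The main result uses the following curvature condition.

**Definition 1** (Stable Restricted Hessian [6]). *For a $k$-sparse vector $u$, let $A_k(u)$ and $B_k(u)$ be the supremum and the infimum of $v^TH_{\mathcal F}(u)v$ over unit vectors $v$ with $|\operatorname{supp}(u)\cup\operatorname{supp}(v)|\le k$. The function $\mathcal F$ has $\mu_k$-SRH if $1\le A_k(u)/B_k(u)\le\mu_k$ for every $k$-sparse $u$.*

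**Theorem 2.** *Suppose that $\mathcal F$ has $\mu_{4s}$-SRH and that $B_{4s}(u)\ge\epsilon>0$ for every $4s$-sparse $u$. Let $x^*$ be any $s$-sparse vector, and put $\mathcal I=\operatorname{supp}(\nabla\mathcal F(x^*),3s)$. Let the iterates of Algorithm 1 satisfy (4). If $\delta:=(1+c_1)(\mu_{4s}^2-1)+2c_1<1$, then*

$$\|\hat x^t-x^*\|\le\delta^t\|\hat x^0-x^*\|+(1-\delta^t)\frac{(1+c_1)(2\mu_{4s}+4)}{\epsilon(1-\delta)}\|\nabla\mathcal F(x^*)|_{\mathcal I}\|. \tag{5}$$

*Moreover, whatever the value of $\delta$, every iteration satisfies*

$$\|\hat x^t-x^*\|\le\big[2(1+c_1)(\mu_{4s}-1)+2c_1\big]\|\hat x^{t-1}-x^*\|+\frac{4\sqrt2\,(1+c_1)}{\epsilon}\|\nabla\mathcal F(x^*)|_{\mathcal I}\|. \tag{6}$$

*If (4) holds only in expectation conditionally on the past, then both bounds hold in expectation.*

Inequality (5) is Theorem 2 of [1]. The two further hypotheses listed there are automatic. First, $\delta<1$ forces $\mu_{4s}<\sqrt2$. Second, the minimizer in (3) exists and is unique, since $B_{4s}\ge\epsilon$ makes $\mathcal F$ $\epsilon$-strongly convex on $\mathbb R^{\mathcal T}$.

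Inequality (6) gives a contraction for every $\mu_{4s}<3/2$ once $c_1$ is small. We have not optimized the constants, and better rates are known for exact sub-solvers [4,6].

## 5. An Illustrative Example

Condition (4) is a real hypothesis. When Step 2 uses unrestricted gradients, as printed in [1], a long inner loop does not guarantee it.

Let $n=s=1$ and $d=99$, let $\mathbf 1$ be the all-ones vector, and take

$$\mathcal F(x)=\tfrac12\|x\|^2-\tfrac1{200}(\mathbf 1^Tx)^2-\mathbf 1^Tx.$$

This function is strongly convex. Its Hessian form lies in $[0.96,1]$ on $4$-sparse unit vectors, so we may take $\mu_4=25/24$ and $\epsilon=0.9$. A solution of (1) is $x^*=(100/99,0,\dots,0)^T$, for which $\|\nabla\mathcal F(x^*)|_{\mathcal I}\|=100\sqrt3/99<1.75$.

Start from $\hat x^0=0$ with $\eta=1$. Since $\delta<1$ implies $c_1<1/2$, the right side of (5) at $t=1$ is less than $19$. However, $z^j=100(1-0.99^j)\mathbf 1$, so $\|\hat x^1\|\to100$ as $J\to\infty$. Thus (5) can fail if (4) is dropped.

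## 6. Conclusions and Future Work

We proved the convergence theorem for SRGSP by applying one linearization at two points and joining the results along the enlarged support. The proof applies to any sub-solver that satisfies (4). Since thresholding enters only through the best approximation property (2), low-rank and other structured models are natural candidates for the same treatment.

## Appendix A. Proof of Theorem 2

Write $\mu=\mu_{4s}$ and $\kappa=(\mu+1)/2$. Fix an iteration $t$, and put

$$x=\hat x^{t-1},\qquad\mathcal W=\mathcal T\cup\operatorname{supp}(x^*),\qquad G(u)=\nabla\mathcal F(u)|_{\mathcal W},\qquad\sigma=\|G(x^*)\|/\epsilon.$$

Then $|\mathcal W|\le4s$, and $x$, $\hat b$, $x^*$ all lie in $\mathbb R^{\mathcal W}$. Since $\mathcal W$ is a union of two sets of size at most $3s$, we have $\sigma\le\sqrt2\,\|\nabla\mathcal F(x^*)|_{\mathcal I}\|/\epsilon$.

**Lemma A1.** *For each $u\in\mathbb R^{\mathcal W}$, there are a number $\alpha\in(0,1/\epsilon]$ and a vector $r$ such that*

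$$\kappa(u-x^*)=\alpha G(u)-\alpha G(x^*)+r,\qquad\|r\|\le(\kappa-1)\|u-x^*\|. \tag{A1}$$

**Proof.** We have $G(u)-G(x^*)=M(u-x^*)$, where $M$ is the average of the $\mathcal W\times\mathcal W$ block of $H_{\mathcal F}$ over the segment from $x^*$ to $u$. By hypothesis, each such block $H$ satisfies $\epsilon\le v^THv\le\mu\,w^THw$ for all unit vectors $v,w\in\mathbb R^{\mathcal W}$. Hence so does $M$.

Take $\alpha=1/\lambda_{\min}(M)\le1/\epsilon$. The symmetric matrix $\alpha M$ has its eigenvalues in $[1,\mu]$, an interval with center $\kappa$ and radius $\kappa-1$. So $r=(\kappa I-\alpha M)(u-x^*)$ satisfies (A1). ∎

**Proof of Theorem 2.** Let Lemma A1 give $(\alpha,r)$ at $u=x$ and $(\hat\alpha,\hat r)$ at $u=\hat b$. On $\mathcal T$, we have $G(\hat b)=0$ by (3). Off $\mathcal T$, we have $\hat b=x$, since both vanish there. Using (A1) for $\hat b$ on $\mathcal T$ and for $x$ off $\mathcal T$ therefore gives

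$$\kappa(\hat b-x^*)=\hat r|_{\mathcal T}+r|_{\mathcal T^c}+\alpha G(x)|_{\mathcal T^c}-\big[\hat\alpha G(x^*)|_{\mathcal T}+\alpha G(x^*)|_{\mathcal T^c}\big]. \tag{A2}$$

The bracket has norm at most $\sigma$, because it multiplies each entry of $G(x^*)$ by a number in $(0,1/\epsilon]$.

By Step 1, $\mathcal T$ contains the positions of the $2s$ largest entries of $\nabla\mathcal F(x)$, and hence of $\alpha G(x)$. The vector $\kappa(x-x^*)$ is $2s$-sparse, so (2) and (A1) give

$$\|\alpha G(x)|_{\mathcal T^c}\|\le\|\alpha G(x)-\kappa(x-x^*)\|\le\|r\|+\sigma.$$

Taking norms in (A2), we obtain

$$\kappa\|\hat b-x^*\|\le\|\hat r\|+2\|r\|+2\sigma\le(\kappa-1)\|\hat b-x^*\|+(\mu-1)\|x-x^*\|+2\sigma,$$

that is,

$$\|\hat b-x^*\|\le(\mu-1)\|x-x^*\|+2\sigma. \tag{A3}$$

Next, (2) gives $\|\hat x^t-b\|\le\|b-x^*\|$. Together with (4), this yields

$$\|\hat x^t-x^*\|\le2\|b-x^*\|\le2\|\hat b-x^*\|+2c_1\|x-\hat b\|\le2(1+c_1)\|\hat b-x^*\|+2c_1\|x-x^*\|. \tag{A4}$$

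Substituting (A3) and the bound on $\sigma$ proves (6). Since $\mu\ge1$, we have $2(\mu-1)\le\mu^2-1$ and $4\sqrt2<2\mu+4$. Enlarging the constants in (6) accordingly and summing the geometric series proves (5).

For the version in expectation, note that $x$ and $\hat b$ are fixed before Step 2 and that (A3) does not use (4). It therefore suffices to take the conditional expectation in (A4), and then the total expectation. ∎

## Appendix B. Proof of Theorem 1

We work in $\mathbb R^{\mathcal T}$, so all gradients are restricted to $\mathcal T$. Draw one extra index to define $g^{J+1}$, and put $\Delta^j=g^j-g^{j-1}$.

Since $z^j-z^{j-1}=-\eta g^{j-1}$, we have $\|\Delta^j\|\le\eta L\|g^{j-1}\|$. Given $i_1,\dots,i_{j-1}$, the mean of $\Delta^j$ is $\nabla\mathcal F(z^j)-\nabla\mathcal F(z^{j-1})$. By strong convexity, the inner product of this mean with $g^{j-1}$ is at most $-\eta\epsilon\|g^{j-1}\|^2$. Using $\eta L^2\le\epsilon$ and induction, we get

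$$\mathbb E\|g^j\|^2\le(1-2\eta\epsilon+\eta^2L^2)\,\mathbb E\|g^{j-1}\|^2\le(1-\eta\epsilon)^j\|g^0\|^2.$$

The sequence $g^j-\nabla\mathcal F(z^j)$ is a martingale starting at zero, and its increments are the conditionally centered $\Delta^j$. As $b=z^{J+1}$, it follows that

$$\mathbb E\|g^{J+1}-\nabla\mathcal F(b)\|^2\le\sum_{j=1}^{J+1}\mathbb E\|\Delta^j\|^2\le\frac{\eta L^2}{\epsilon}\|g^0\|^2.$$

The triangle and Jensen inequalities now give

$$\mathbb E\|\nabla\mathcal F(b)\|\le\Big[(1-\eta\epsilon)^{(J+1)/2}+L\sqrt{\eta/\epsilon}\Big]\|g^0\|.$$

Finally, the restricted gradient vanishes at $\hat b$, so $\epsilon\|b-\hat b\|\le\|\nabla\mathcal F(b)\|$ and $\|g^0\|\le L\|\hat x^{t-1}-\hat b\|$. The theorem follows. ∎

## References

1. Shang, F.; Wei, B.; Liu, Y.; Liu, H.; Wang, S.; Jiao, L. Stochastic recursive gradient support pursuit and its sparse representation applications. *Sensors* **2020**, *20*, 4902.
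2. Needell, D.; Tropp, J.A. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **2009**, *26*, 301–321.
3. Foucart, S. Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII: San Antonio 2010*; Springer: New York, NY, USA, 2012; pp. 65–77.
4. Song, C.-B.; Xia, S.-T.; Liu, X.-J. Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. *arXiv* **2013**, arXiv:1309.6073.
5. Davenport, M.A.; Needell, D.; Wakin, M.B. Signal space CoSaMP for sparse recovery with redundant dictionaries. *IEEE Trans. Inf. Theory* **2013**, *59*, 6820–6829.
6. Bahmani, S.; Raj, B.; Boufounos, P.T. Greedy sparsity-constrained optimization. *J. Mach. Learn. Res.* **2013**, *14*, 807–841.
7. Nguyen, N.; Needell, D.; Woolf, T. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Trans. Inf. Theory* **2017**, *63*, 6869–6895.
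8. Shang, F.; Wei, B.; Liu, H.; Liu, Y.; Zhuo, J. Efficient relaxed gradient support pursuit for sparsity constrained non-convex optimization. *arXiv* **2019**, arXiv:1912.00858.
9. Foucart, S. Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM J. Numer. Anal.* **2011**, *49*, 2543–2563.
10. Yuan, X.-T.; Li, P.; Zhang, T. Gradient hard thresholding pursuit for sparsity-constrained optimization. *arXiv* **2013**, arXiv:1311.5750.
11. Nguyen, L.M.; Liu, J.; Scheinberg, K.; Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In Proceedings of the 34th International Conference on Machine Learning, Sydney, Australia, 2017; pp. 2613–2621.
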